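# Download Cost of Partial Private Updating: Interaction Removes the Wyner–Ziv Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider private updating with a fidelity criterion. A user holds an outdated copy of one of $K\ge2$ independent uniform $L$-bit messages, which are stored in $N$ replicated and non-colluding databases. The copy differs from the current version by a uniformly random pattern of at most $f\le L/2$ flips. The user wants to bring it within $g$ flips without revealing which message it is. For fixed $K$ and $N\ge2$, we show that the optimal download cost with zero error and perfect privacy is $\frac1C\log(|B_f|/|B_g|)+O(\log L)$, where $C$ is the private information retrieval (PIR) capacity and $B_f,B_g$ are Hamming balls. Our scheme has two rounds. It hands the outdated copy to the databases together with *forged* outdated copies of all other messages, at a download cost of $O(\log L)$ bits. For $f/L\to p$ and $g/L\to d$ with $0<d<p<1/2$, the same first-order formula holds for a single database if vanishing leakage and error are allowed. In contrast, perfectly private one-round schemes pay the larger Wyner–Ziv rate if $N=1$ or if their queries ignore the copy. For every $N\ge2$, they are strictly worse than two-round schemes on an explicit range of $d$.

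## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ replicated databases while hiding its index from each of them. Sun and Jafar [2] showed that the largest number of desired bits per downloaded bit is
$$C=\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right)^{-1},\tag{1}$$
and that several rounds of queries do not increase it [3].

Herren, Arafa and Banawan [4] introduced *private updating*, in which the user already holds a version of the desired message with at most $f$ wrong bits. Their scheme retrieves a syndrome of the message by PIR.¹ The problem was extended to users with caches in [5], and ZivariFard and Chou [6] treat noisy side information about every message. These works ask for exact recovery. Lossy retrieval from one server, without side information, is studied in [7].

A user who tracks a slowly changing record or model may only need to keep its copy *close enough*. In this paper, we ask what it costs to privately reduce the fraction of wrong bits from $p$ to $d$. Source coding offers two candidate rates. An encoder that knows the outdated copy needs
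$$R=h(p)-h(d)\tag{2}$$
bits per message bit, where $h$ is the binary entropy. An encoder that does not know it needs the Wyner–Ziv rate $R_{\rm WZ}$, which is strictly larger for $0<d<p<1/2$ [8]. The two rates agree at $d=0$, so the distinction does not arise in [4]. Without privacy, the user would upload its copy and pay $R$. With privacy this seems impossible. The copy identifies the message, and the user knows nothing about the other messages from which to make decoys. *Does privacy force the Wyner–Ziv loss?*

We show that it does not, and that the optimal normalized cost is $R/C$. The scheme rests on one observation. A hash of the copy, of suitable length, narrows the copy down to a short list for anyone who knows the current message. Yet the hash is almost independent of that message, because the unknown flips mask it. A random hash value is therefore almost a valid description of an outdated copy of *any* message. A short first round turns it into an exactly valid one.

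We then show that the extra round matters. With perfect privacy and one round, a single database does force the Wyner–Ziv rate. With more databases, the cost still exceeds $R/C$ on an explicit range of distortions. Interaction was known to lower the download cost against Byzantine databases [9]; here all databases are honest. It was also known to improve on the Wyner–Ziv sum rate when both directions are charged and there is no privacy constraint [10].

Our scheme combines standard tools: additive sharing of queries [1], leftover hashing [11], sampling by rejection with shared candidates [12], and interactive disambiguation of a list [13]. Our converse adapts the multiround argument of [3] and the single-letterization of Tyagi and Watanabe [14].

¹ The zero-error scheme of [4] needs a linear code that does not always exist; for example, there is no binary $[90,78,5]$ code. We do not use the theorem of [4].

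## II. System Model

Fix $K\ge2$ and $N\ge1$. Implied constants may depend on them, and logarithms are to base 2. Let $B_f\subseteq\{0,1\}^L$ be the set of words of weight at most $f$, and let $\bar L=\log|B_f|$.

The messages $W_1,\dots,W_K$ are independent and uniform on $\{0,1\}^L$. As in [4], a user with index $\theta$ holds
$$\hat W_\theta=W_\theta\oplus\bar W_\theta,$$
where $\bar W_\theta$ is uniform on $B_f$ and independent of $W_{1:K}$. The user also has independent private randomness $\omega$.

In round $t$, the user sends database $n$ a query $Q_{n,t}$. It is a function of $(\theta,\hat W_\theta,\omega)$ and of all answers from earlier rounds. The database returns a binary string $A_{n,t}$ of predetermined length, which is a function of its queries so far and of $W_{1:K}$. The *download cost* $\bar D$ is the total length of the answers. We write $A$ for all the answers, and $V_n$ for all the queries and answers of database $n$.

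At the end, the user outputs a word $\tilde W$. The scheme has *error* at most $\epsilon$ if, for every $\theta$,
$$\Pr\{\tilde W\oplus W_\theta\notin B_g\}\le\epsilon .$$
It has *leakage* at most $\delta$ if, for every $n$, the laws of $(V_n,W_{1:K})$ under any two indices are within total variation distance $\delta$. It is *perfectly private* if $\delta=0$.²

Let $\bar D_L$ be the least download cost of a perfectly private, zero-error scheme with any number of rounds.

For asymptotic statements, we fix $0<d<p<1/2$ and set $f=\lfloor pL\rfloor$ and $g=\lfloor dL\rfloor$. Then $\bar L=Lh(p)-O(\log L)$ and $\log(|B_f|/|B_g|)=LR+O(\log L)$. Let $D_1$ be the infimum of $\limsup_L\bar D/L$ over sequences of perfectly private *one-round* schemes, one for each $L$, whose error tends to zero.

² The privacy constraint of [4] also places $\hat W_\theta$ in this tuple. We omit it, since no database observes it and, together with $W_{1:K}$, it would typically reveal $\theta$ regardless of the scheme.

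## III. Main Results

**Theorem 1.** *For $N\ge2$ and $0\le g\le f\le L/2$,*
$$\frac1C\log\frac{|B_f|}{|B_g|}\;\le\;\bar D_L\;\le\;\frac1C\log\frac{|B_f|}{|B_g|}+O(\log L).\tag{3}$$
*The upper bound is attained in two rounds.*

**Theorem 2.** *For $N\ge1$ and large $L$, there is a two-round scheme with error and leakage at most $L^{-1/4}$, upload $O(L)$, and download $LR/C+O(\sqrt L\log L)$. Conversely, any sequence of schemes whose error and leakage tend to zero has $\bar D\ge LR/C-o(L)$, for any number of rounds.*

The one-round result needs a single-letter region. Let $\mathsf X$ be a uniform bit, and let $\mathsf Y$ be $\mathsf X$ flipped with probability $p$. Let $\mathcal R$ be the set of pairs $(r,s)$ for which there are a finite-valued $\mathsf U$ and a bit $\tilde{\mathsf X}$ such that $\mathsf U-\mathsf X-\mathsf Y$ is a Markov chain and
$$\Pr\{\tilde{\mathsf X}\ne\mathsf X\}\le d,\qquad r\ge I(\mathsf U;\mathsf X|\mathsf Y),\qquad s\ge I(\tilde{\mathsf X};\mathsf X|\mathsf U,\mathsf Y).$$
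Here $r$ pays for a description formed without the copy, and $s$ for a refinement formed with it. Ten values for $\mathsf U$ suffice (see the proof of Lemma 3), so $\mathcal R$ is closed. Define
$$R_N=\min\{r+s:\ (r,s)\in\mathcal R,\ s\le(N-1)r\}.\tag{4}$$
The formula of Wyner and Ziv [8] says that $R_1=R_{\rm WZ}$. We write $p*a=p(1-a)+a(1-p)$.

**Theorem 3.** *The following hold for perfectly private one-round schemes.*

*(a) If the queries $Q_{1:N}$ must be jointly independent of $\hat W_\theta$, the optimal normalized cost is $R_{\rm WZ}/C$.*

*(b) If $N=1$, then $D_1=KR_{\rm WZ}$, even though the query may depend on $\hat W_\theta$.*

*(c) If $N\ge2$, then*
$$\frac{R_N-R}{N^{K-1}}\;\le\;D_1-\frac RC\;\le\;\frac{R}{(N-1)N^{K-1}}.\tag{5}$$
*Moreover, $R_N>R$ whenever*
$$N\big(h(p*\alpha)-h(\alpha)\big)<R,\qquad\text{where }\ \alpha=\frac{d(1-p)}{d(1-p)+p(1-d)}.\tag{6}$$

**Remark 1.** For every $N$ and $p$, condition (6) holds for all $d$ close enough to $p$. Indeed, its left side is at most $N(1-h(\alpha))=O((p-d)^2)$, whereas $R$ is of order $p-d$. Under (6), the penalty for using one round is thus $\Theta(N^{-K})$ as a function of $K$.

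**Remark 2.** Take $N=K=2$, $p=1/4$ and $d=1/10$. Two rounds cost about $0.513L$ bits. One round with queries that ignore the copy, as in [4], costs about $0.617L$ bits. Here $\alpha=1/4$ and (6) reads $0.286<0.342$, so no perfectly private one-round scheme matches two rounds.

## IV. Proof of the Main Results: Converse

### A. Any Number of Rounds

For each $k$, let $G=(\hat W_k,\omega)$ and define
$$I_k=I(W_k;A\mid G,W_{1:k-1}),$$
evaluated under $\theta=k$.

**Lemma 1 (Interference bound).** *A scheme with leakage $\delta\le1/2$ satisfies*
$$\big(1+K(\delta+h(\delta))\big)\,\bar D\ \ge\ \sum_{k=1}^K\frac{I_k}{N^{k-1}}.\tag{7}$$

*Proof:* Let $V_{n,t}=(Q_{n,1:t},A_{n,1:t-1})$. Under index $\theta$, define
$$a_k^\theta=\sum_{n,t}H(A_{n,t}\mid V_{n,t},W_{1:k}).$$
Take $\theta=k$. Since $V_{n,t}$ is a function of $G$ and the answers before round $t$, the chain rule gives
$$a_{k-1}^k\ge H(A\mid G,W_{1:k-1})=I_k+H(A\mid G,W_{1:k}).$$
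Given $W_{1:k}$, the variable $G$ is independent of $W_{k+1:K}$. Hence, for each $n$,
$$\begin{aligned}H(A\mid G,W_{1:k})&\ge I(W_{k+1:K};A,G\mid W_{1:k})\\&\ge I(W_{k+1:K};V_n\mid W_{1:k})\\&\ge\sum_tI(W_{k+1:K};A_{n,t}\mid V_{n,t},W_{1:k})\\&=\sum_tH(A_{n,t}\mid V_{n,t},W_{1:k}).\end{aligned}$$
Averaging over $n$ gives $a^k_{k-1}\ge I_k+a_k^k/N$.

If two joint laws are within total variation distance $\delta\le1/2$, the conditional entropies of a $b$-bit variable under them differ by at most $\delta b+h(\delta)$ [15]. Applying this to each nonempty answer gives $a_k^k\ge a_k^{k+1}-(\delta+h(\delta))\bar D$ for $k<K$. Starting from $\bar D\ge a_0^1$ and iterating proves (7). ∎

We have $H(W_k|G,W_{1:k-1})=\bar L$. Given $(A,G)$, the message $W_k$ lies in a known translate of $B_g$, except with probability $\epsilon$. For $\epsilon\le1/2$, Fano's argument gives
$$I_k\ge\log(|B_f|/|B_g|)-h(\epsilon)-\epsilon L.\tag{8}$$
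Together, (7) and (8) prove the lower bounds in Theorems 1 and 2.

### B. One Round

We now drop the round index. The next lemma shows that, along suitable lengths, hiding the index forces each query to hide the whole copy. Since $D_1$ is defined by a $\limsup$, these lengths suffice.

**Lemma 2 (Each query is blind).** *Let $L$ be a power of two and $f<L$. In a perfectly private one-round scheme, each $Q_n$ is independent of $(W_{1:K},\bar W_\theta)$.*

*Proof:* Fix a query value $q$, and let $\psi(y)=\Pr\{Q_n=q\mid\hat W_\theta=y\}$. Then
$$\Pr\{Q_n=q\mid W_{1:K}\}=\frac1{|B_f|}\sum_{e\in B_f}\psi(W_\theta\oplus e).$$
This is a function of $W_\theta$ alone. By privacy, it is also a function of a different message alone, so it is constant.

Convolution with the indicator of $B_f$ has eigenvalues $\sum_{e\in B_f}(-1)^{u\cdot e}$, for $u\in\{0,1\}^L$. Each has the parity of $|B_f|$, which is odd because $\binom Li$ is even for $0<i<L$. The convolution is therefore invertible, and $\psi$ is constant. As $Q_n$ depends only on $\hat W_\theta$ and $\omega$, the claim follows. ∎

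**Lemma 3 (Single-letterization).** *Consider a sequence of lengths $L\to\infty$. Let $X$ be uniform on $\{0,1\}^L$, let $E$ be uniform on $B_f$, and let $Y=X\oplus E$. Suppose that:*

- *$E$ is independent of $(X,T)$, and $T$ is a function of $S$;*
- *some function $\tilde X$ of $(S,Y)$ has expected Hamming distance at most $dL+o(L)$ from $X$.*

*Then every limit point of $\frac1L\big(I(T;X|Y),\,I(S;X|T,Y)\big)$ lies in $\mathcal R$.*

*Proof:* Pass to a subsequence converging to $(r,s)$. The bits $E_i$ are identically distributed with mean at most $p$, and $H(E)=Lh(p)-O(\log L)$. Hence their mean tends to $p$, and
$$\gamma:=\sum_iH(E_i)-H(E)=O(\log L).$$

Let $U_i=(T,X_{1:i-1},Y_{i+1:L})$. The pair $(U_i,X_i)$ is a function of $(T,X,E_{i+1:L})$, so
$$H(Y_i|U_i,X_i)=H(E_i|U_i,X_i)\ge H(E_i|E_{i+1:L}).$$
Summing over $i$ gives
$$H(E)\le\sum_iH(Y_i|U_i,X_i)\le H(E)+\gamma,\qquad\sum_iI(E_i;U_i,X_i)\le\gamma.\tag{9}$$

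Next,
$$H(X_i|U_i,Y_i)-H(Y_i|U_i,X_i)=H(X_{1:i},Y_{i+1:L}|T)-H(X_{1:i-1},Y_{i:L}|T).$$
The right side telescopes to $H(X|T)-H(Y|T)=H(X|T,Y)-H(E)$. With (9), this yields
$$\sum_iH(X_i|U_i,Y_i)=H(X|T,Y)+O(\log L).\tag{10}$$
Also, $(U_i,Y_i,\tilde X_i)$ is a function of $(S,Y,X_{1:i-1})$, so
$$\sum_iH(X_i|U_i,Y_i,\tilde X_i)\ge H(X|S,Y).\tag{11}$$

Let $J$ be an independent uniform coordinate. Put $\mathsf U=(U_J,J)$ and $(\mathsf X,\mathsf Y,\tilde{\mathsf X})=(X_J,Y_J,\tilde X_J)$. By the support lemma [16], we may replace $\mathsf U$ by a variable with ten values while preserving the law of $(\mathsf X,\mathsf Y,\tilde{\mathsf X})$ and the three entropies
$$H(\mathsf Y|\mathsf U,\mathsf X),\qquad H(\mathsf X|\mathsf U,\mathsf Y),\qquad H(\mathsf X|\mathsf U,\mathsf Y,\tilde{\mathsf X}).$$

Now take a convergent subsequence of the joint laws. By (9), in the limit $\mathsf X\oplus\mathsf Y$ is Bernoulli$(p)$ and independent of $(\mathsf U,\mathsf X)$. Since $H(X|Y)/L\to h(p)$, equation (10) gives $I(\mathsf U;\mathsf X|\mathsf Y)=r$, and (11) gives $I(\tilde{\mathsf X};\mathsf X|\mathsf U,\mathsf Y)\le s$. Finally, $\Pr\{\tilde{\mathsf X}\ne\mathsf X\}\le d$. ∎

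**Lemma 4 (Strict loss).** *Condition (6) implies $R_N>R$.*

*Proof:* Let $(r,s)$ attain (4), with variables $\mathsf U$ and $\tilde{\mathsf X}$. Then
$$R_N=r+s\ge I(\mathsf U,\tilde{\mathsf X};\mathsf X|\mathsf Y)=h(p)-H(\mathsf X\oplus\tilde{\mathsf X}\mid\mathsf U,\tilde{\mathsf X},\mathsf Y)\ge R.$$
Suppose that $R_N=R$, so that equality holds throughout. Then $I(\mathsf U;\mathsf X|\mathsf Y)=r\ge R/N$. Moreover, $\mathsf X\oplus\tilde{\mathsf X}$ is Bernoulli$(d)$ and independent of $(\mathsf U,\tilde{\mathsf X},\mathsf Y)$. Thus $\Pr\{\mathsf X=1|\mathsf U,\mathsf Y\}\in[d,1-d]$.

Let $\pi_u=\Pr\{\mathsf X=1|\mathsf U=u\}$. By the Markov chain, the odds of $\mathsf X=1$ given $\mathsf U=u$ and $\mathsf Y$ are
$$\frac{\pi_u}{1-\pi_u}\left(\frac{1-p}p\right)^{\pm1},$$
and both signs occur with positive probability. This forces $\pi_u\in[\alpha,1-\alpha]$. The function $a\mapsto h(p*a)-h(a)$ is symmetric about $1/2$ and decreasing on $[0,1/2]$. Therefore
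$$\frac RN\le I(\mathsf U;\mathsf X|\mathsf Y)=H(\mathsf Y|\mathsf U)-H(\mathsf X|\mathsf U)\le h(p*\alpha)-h(\alpha),$$
which contradicts (6). ∎

We can now prove the lower bounds of Theorem 3. Under $\theta=k$, put
$$X=W_k,\quad Y=\hat W_k,\quad\tilde X=\tilde W,\quad S=(\omega,Q_{1:N},A,W_{1:k-1}).$$
Then $I_k=I(S;X|Y)$. For any function $T$ of $S$, this equals $I(T;X|Y)+I(S;X|T,Y)$.

*Parts (a) and (b).* In (a), take $T=(Q_{1:N},A,W_{1:k-1})$. The queries are independent of $(W_{1:K},\bar W_k)$, so Lemma 3 applies. Given $(Y,Q_{1:N})$, the randomness $\omega$ is independent of $W_{1:K}$, so $I(S;X|T,Y)=0$. Hence $\liminf I_k/L\ge R_1=R_{\rm WZ}$ for every $k$, and Lemma 1 gives the bound $R_{\rm WZ}/C$. If $N=1$, Lemma 2 shows that the hypothesis of (a) holds along powers of two. Since $1/C=K$ in that case, the bound in (b) follows.

*Part (c).* Let $L$ run through powers of two, take $k=K$, and put $T_n=(Q_n,A_n,W_{1:K-1})$. Given the other messages, $A_n$ is a function of $(Q_n,X)$. Also, $(Q_n,W_{1:K-1})$ is independent of $(X,Y)$ by Lemma 2. Thus
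$$I_K=H(A\mid Y,\omega,W_{1:K-1})\le\sum_nH(A_n\mid Y,Q_n,W_{1:K-1})=\sum_nI(T_n;X|Y).$$
Let $T$ be the $T_n$ with the largest term, so that $I(S;X|T,Y)\le(N-1)I(T;X|Y)$. By Lemma 2, the hypotheses of Lemma 3 hold for this $T$. Hence $\liminf I_K/L\ge R_N$. Using (8) for $k<K$ in Lemma 1 gives the left side of (5), and Lemma 4 gives the last assertion.

This completes the converse proofs.

## V. Proof of the Main Results: Achievability

We use two published facts.

- **(F1)** For $\ell$-bit messages, there is a one-round, zero-error PIR scheme with download $\ell/C+O(1)$ and upload $O(\ell)$. Its queries do not depend on the messages, and the law of each query does not depend on $\theta$. It is the scheme of [2], applied to blocks of $N^K$ bits.
- **(F2)** For $g\le f\le L/2$, the ball $B_f$ is covered by at most $L^{O(1)}|B_f|/|B_g|$ translates of $B_g$ [17, Appendix E].

Fix such a cover, with centers $u_z$ indexed by strings $z$ of length $\ell=\log(|B_f|/|B_g|)+O(\log L)$. For $e\in B_f$, let $\kappa(e)$ be the index of a center within distance $g$ of $e$. Extend $\kappa$ arbitrarily to other words.

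Suppose that all databases know words $Y_k\in W_k\oplus B_f$, with $Y_\theta=\hat W_\theta$. They can compute the new messages $Z_k=\kappa(W_k\oplus Y_k)$. The user retrieves $Z_\theta$ by (F1) and outputs $\hat W_\theta\oplus u_{Z_\theta}$, which is within distance $g$ of $W_\theta$. We call this the *final step*. It remains to deliver the words $Y_k$ privately. Two small examples illustrate how.

### A. Example: $L=3$ and $f=1$

Label each word $y$ by its syndrome $\phi(y)=(y_1\oplus y_2,\ y_1\oplus y_3)$. The four words in any ball of radius one have four different labels. The user uploads $\phi(\hat W_\theta)$ for message $\theta$, and a uniformly random label for every other message.

The databases let $Y_k$ be the word in $W_k\oplus B_1$ with the uploaded label. Each $Y_k$ is then uniform on its ball, whether it is genuine or not. The copy has been delivered with perfect privacy and no download. This works because the repetition code is perfect.

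### B. Example: $L=5$ and $f=1$

Let $\phi(y)=(y_2\oplus y_3\oplus y_4\oplus y_5,\ y_1\oplus y_4\oplus y_5)$. In each ball of six words, two labels occur once and two occur twice. A genuine label therefore has probabilities $(\frac16,\frac16,\frac13,\frac13)$, in an order that depends on the message. A uniform label is no longer a perfect decoy.

To repair this, the user draws *two* uniform labels. The first is kept with probability $1/6$ if it occurs once in the ball, and with probability $5/6$ if it occurs twice. Otherwise the second is used. The resulting probabilities are $\frac14(\frac16+\frac12)=\frac16$ and $\frac14(\frac56+\frac12)=\frac13$, as required.

The user needs only to learn which label was kept, and a position among the words carrying it. Two databases can supply these bits without learning them.

### C. The General Scheme

**Lemma 5 (Balanced labels).** *For every nonempty $\mathcal E\subseteq\{0,1\}^L$, there are an integer $M$ with $\mu:=|\mathcal E|/M\le48L$ and a map $\phi:\{0,1\}^L\to[M]$ such that every list*
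$$\Lambda(x,\sigma)=\{y\in x\oplus\mathcal E:\ \phi(y)=\sigma\}$$
*has size in $[\mu/2,\,3\mu/2]$.*

*Proof:* If $|\mathcal E|<48L$, take $M=1$. Otherwise take $M=\lfloor|\mathcal E|/(24L)\rfloor$, so that $24L\le\mu\le48L$, and choose $\phi$ uniformly at random. By the Chernoff bound, a given list violates the claim with probability at most $2e^{-\mu/12}\le2e^{-2L}$. There are at most $4^L/24$ lists, so some $\phi$ works. ∎

Fix such a map for $\mathcal E=B_f$, and order each list lexicographically. A *ticket* for $x$ is a pair $(\sigma,j)$ with $1\le j\le|\Lambda(x,\sigma)|$. It names the $j$th word of that list. The tickets for $x$ are thus in bijection with $x\oplus B_f$.

*Preparation.* For each $k$, the user chooses two labels $\sigma_{k,1},\sigma_{k,2}$ and a table $F_k$. The table assigns to every $x\in\{0,1\}^L$ a pair $(c,j)$ with $c\in\{1,2\}$, written in $b_0=1+\lceil\log72L\rceil$ bits.

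- For $k=\theta$, both labels equal $\phi(\hat W_\theta)$. If $x\in\hat W_\theta\oplus B_f$, then $c=1$ and $j$ is the position of $\hat W_\theta$ in $\Lambda(x,\phi(\hat W_\theta))$. Other entries are arbitrary.
- For $k\ne\theta$, the labels are independent and uniform. For each $x$, the user sets $c=1$ with probability
$$\frac{|\Lambda(x,\sigma_{k,1})|}{\mu}-\frac12\in[0,1],\tag{12}$$
and $c=2$ otherwise. It then draws $j$ uniformly from the positions of $\Lambda(x,\sigma_{k,c})$. Fresh randomness is used for each $k$.

*Round 1.* For each $k$, the user draws a uniformly random table $\Pi_k$. It sends $\Pi_k$ to database 1 and $\Pi_k\oplus F_k$ to database 2. Each database returns the entry of its table at $W_k$. The user adds the two entries to obtain $F_k(W_k)=(c_k,j_k)$, and forms the ticket $\tau_k=(\sigma_{k,c_k},j_k)$.

*Round 2.* The user sends $\tau_1,\dots,\tau_K$ to every database, together with the query for the final step. The databases let $Y_k$ be the word that $\tau_k$ names for $W_k$.

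**Lemma 6 (Exact forgery).** *For every $\theta$, given $W_{1:K}$, the tickets are independent and each $\tau_k$ is uniform on the tickets for $W_k$.*

*Proof:* Independence holds by construction. The ticket $\tau_\theta$ names $\hat W_\theta$, which is uniform on $W_\theta\oplus B_f$.

Let $k\ne\theta$ and $W_k=x$. The average of (12) over $\sigma_{k,1}$ is $1/2$, and the event $c_k=2$ is independent of $\sigma_{k,2}$. Therefore
$$\Pr\{\sigma_{k,c_k}=\sigma\}=\frac1M\left(\frac{|\Lambda(x,\sigma)|}\mu-\frac12\right)+\frac1{2M}=\frac{|\Lambda(x,\sigma)|}{|B_f|}.$$
Given the label, $j_k$ is uniform. So every ticket has probability $1/|B_f|$. ∎

A database sees at most three things: tables that are uniform and independent of the messages and tickets, the tickets, and an independent query from (F1). By Lemma 6, their joint law with $W_{1:K}$ does not depend on $\theta$. The answers are functions of these variables, so privacy is perfect.

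Since $Y_\theta=\hat W_\theta$ always, the error is zero. The download is $2Kb_0+\ell/C+O(1)$. This proves Theorem 1.

**Remark 3.** The tables have $2^L$ entries. The upload can be reduced to $O(L^2)$, keeping zero error and perfect privacy, if the $O(\log L)$ term in (3) is relaxed to $O(L\log\log L/\log L)$.

Split the coordinates into blocks of length at most $b=\lceil\log L\rceil$. Given the weights of its blocks, $\bar W_\theta$ is uniform on a product of spheres. Apply Lemma 5 to each sphere, use one table per block, and include the block weights in the tickets. For $k\ne\theta$, the user first draws the weights from their joint law. For $k=\theta$, the entry at $x$ also records the distance from $x$ to that block of $\hat W_\theta$, and uses the labels for that distance. Each $Y_k$ is again uniform on $W_k\oplus B_f$, and each block costs $O(\log b)$ downloaded bits.

### D. A Single Database Suffices with Vanishing Leakage

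Let $m=\lfloor\bar L-\frac12\log L\rfloor$ and $\mu=|B_f|2^{-m}$, so that $\sqrt L\le\mu<2\sqrt L$. By the leftover hash lemma [11], there is an $m\times L$ binary matrix $\mathbf H$ such that $\mathbf H\bar W_\theta$ is within total variation distance $\frac12\mu^{-1/2}\le\eta:=\frac12L^{-1/4}$ of uniform.

*Round 1.* The user sends database 1 the label $\sigma_\theta=\mathbf H\hat W_\theta$, and independent uniform labels $\sigma_k$ for $k\ne\theta$. The database forms the lists
$$\Lambda_k=\{y\in W_k\oplus B_f:\ \mathbf Hy=\sigma_k\}.$$
If $\Lambda_k$ is empty or has more than $2\mu$ words, it reports failure for $k$. Otherwise it reads the words as integers, and returns the least prime $q_k$ modulo which they are distinct, together with their residues.

The product of their differences has at most $8L^2$ prime factors, so $q_k=L^{O(1)}$. This round therefore downloads $O(\sqrt L\log L)$ bits.

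*Round 2.* The user sends every database the labels, and for each $k$ that did not fail, the prime $q_k$ and one residue. For $k=\theta$, this is the residue of $\hat W_\theta$. For $k\ne\theta$, it is drawn uniformly from the returned residues. This determines $Y_k\in\Lambda_k$. On failure, the databases put $Y_k=W_k$. The final step is run in the same round.

Given $W_{1:K}$ and the labels, the words $Y_k$ are independent. Barring failure, each is uniform on $\Lambda_k$, whether or not $k=\theta$. Given $W_{1:K}$, the label $\sigma_\theta$ is within $\eta$ of uniform. So, under every index, the law of $(V_n,W_{1:K})$ is within $\eta$ of a single reference law, in which all labels are uniform. The leakage is thus at most $2\eta$.

An error requires $\mathbf H\bar W_\theta$ to have more than $2\mu$ preimages in $B_f$. Let $\beta$ be the probability of this event. The corresponding set of syndromes has uniform measure at most $\beta/2$. Hence $\beta-\beta/2\le\eta$, that is, $\beta\le2\eta$.

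The upload is $O(L)$, and the download is $\ell/C+O(\sqrt L\log L)$. This proves Theorem 2.

### E. One-Round Schemes

For parts (a) and (b), take a fixed Wyner–Ziv block code [8] for independent Bernoulli$(p)$ flips, with expected distortion below $d$ and rate arbitrarily close to $R_{\rm WZ}$. Apply it to consecutive blocks of each message, and retrieve the encoding of $W_\theta$ by (F1).

Under independent flips, Hoeffding's inequality makes the error exponentially small in $L$. Each $e\in B_f$ has Bernoulli$(p)$ probability at least $2^{-Lh(p)}\ge L^{-O(1)}/|B_f|$. The error under our model is therefore larger by at most a polynomial factor, and it tends to zero.

For (c), regard the $K2^L$ strings $\kappa(W_k\oplus y)$ as a library indexed by $(k,y)$. Retrieve the entry $(\theta,\hat W_\theta)$ by the scheme of [18], as follows. For each group of $N-1$ desired bits, database $N$ evaluates a uniformly random linear form in all the library bits. Database $n<N$ evaluates the same form plus the $n$th desired bit.

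Each query is uniform, and the download is $\frac N{N-1}\ell+O(1)$. Since
$$\frac N{N-1}-\frac1C=\frac1{(N-1)N^{K-1}},$$
this gives the right side of (5) and completes the proof of Theorem 3.

## VI. Conclusions and Discussions

We have determined the download cost of partial private updating from $N\ge2$ databases up to $O(\log L)$ bits. To this precision, the user pays the rate of an encoder that knows its outdated copy, divided by the PIR capacity. With vanishing leakage and error, the same holds to first order for a single database. The delivery of the copy does not use the fidelity criterion, so it can be followed by any other encoding of the change.

Two questions remain open. First, for $N\ge2$ we have not determined the one-round cost $D_1$ exactly, and we have proved $D_1>R/C$ only when $R_N>R$, for example under (6). Second, Theorem 2 allows vanishing leakage, while Theorem 3 assumes perfect privacy. For a single database, we do not know whether interaction can reach the cost $KR$ with perfect privacy, or whether one round can beat $KR_{\rm WZ}$ with vanishing leakage.

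## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[3] H. Sun and S. A. Jafar, "Multiround private information retrieval: Capacity and storage overhead," *IEEE Trans. Inf. Theory*, 2018.

[4] B. Herren, A. Arafa, and K. Banawan, "Download cost of private updating," *Proc. IEEE ICC*, 2021. arXiv:2102.13094.

[5] B. Stark, A. Arafa, and K. Banawan, "Towards characterizing the download cost of cache-aided private updating," *Entropy*, vol. 27, art. 828, 2025.

[6] H. ZivariFard and R. A. Chou, "Private information retrieval with private noisy side information," arXiv:2308.12374.

[7] Y. Yakimenka, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Optimal rate-distortion-leakage tradeoff for single-server information retrieval," arXiv:2111.05160.

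[8] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[9] X. Yao, N. Liu, and W. Kang, "The capacity of multi-round private information retrieval from Byzantine databases," arXiv:1901.06907.

[10] N. Ma and P. Ishwar, "Interaction strictly improves the Wyner-Ziv rate-distortion function," *Proc. IEEE ISIT*, 2010.

[11] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[12] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[13] A. Orlitsky, "Worst-case interactive communication I: Two messages are almost optimal," *IEEE Trans. Inf. Theory*, 1990.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

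[15] M. A. Alhejji and G. Smith, "A tight uniform continuity bound for equivocation," *Proc. IEEE ISIT*, 2020.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[17] N. K. Vereshchagin and P. M. B. Vitányi, "Rate distortion and denoising of individual data using Kolmogorov complexity," *IEEE Trans. Inf. Theory*, 2010. arXiv:cs/0411014.

[18] N. B. Shah, K. V. Rashmi, and K. Ramchandran, "One extra bit of download ensures perfectly private information retrieval," *Proc. IEEE ISIT*, 2014.
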